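# Spread Constraint under Side Constraints

Claude

*Autonomous unpublished manuscript*

### A dichotomy for finite languages with equality, and its failure for deviation under ETH

**Abstract** The `spread` constraint fixes the sum of some integer load variables and bounds the sum of their squares. It is normally filtered in isolation, although in applications it comes with side constraints. We classify the complexity of the conjunction. For every finite language of finite relations, with auxiliary variables and equalities between loads allowed, the problem is in P or is NP-complete. The polynomial cases are those where the side constraints with fixed loads are tractable and the feasible load vectors split recursively into independent parts. The same holds for every strictly convex penalty. Under the Exponential Time Hypothesis (ETH), strict convexity is also necessary: every other penalty has a language that is neither in P nor NP-complete. This happens for a plain sum constraint on three values and for `deviation` on six. Both problems can be solved in time $n^{O(\log n)}$ but, under ETH, not in time $n^{o(\log n)}$. If the language can bound each load individually, the dichotomy holds for all penalties.

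**Keywords** Global Constraint · Load Balancing · Complexity Dichotomy · NP-Intermediate Problem

## 1 Introduction

Fairness is usually modelled in constraint programming by fixing the total $s$ of $n$ workloads and limiting their distance to the mean. The two standard choices are:

- `spread` [17], which limits the $L_2$ distance, or equivalently $\sum_i X_i^2$;
- `deviation` [18], which limits the $L_1$ distance, or equivalently $\sum_i |nX_i-s|$.

Each is well understood on its own. Schaus and Régin [19] achieve bound-consistency for `spread` on the integers, and Pesant [16] achieves domain consistency for both constraints. A real model also has side constraints, and separate propagators miss their interaction with the balance. In the nurse-to-patient application of [19], large instances are solved by decomposition: once the nurses are allocated to zones, the zones are independent.

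This raises two questions. For which side constraints can the whole conjunction be solved in polynomial time? Does the choice between $L_1$ and $L_2$ affect the answer?

Without a global constraint, every finite constraint language is polynomial or NP-complete, by the theorem of Bulatov [2] and Zhuk [20]. A dichotomy also holds when a sum of costs is minimized [13], but that framework does not contain the equation $\sum_i X_i=s$. Creignou, Schnoor and Schnoor [4] treat this equation on two values.

The closest work is that of Bulatov and Marx [3]. They prove a dichotomy on any fixed finite domain when the number of occurrences of *every* value is prescribed. A balance constraint controls only two numbers, so their hardness results do not apply to it. For global congruences, Brakensiek, Gopi and Guruswami [1] show that the complexity is tied to open problems about polynomials modulo composite numbers.

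**Contributions** Throughout, side constraints are finite relations given by tables, and equalities between load variables are allowed.

1. We prove a dichotomy for `spread`, and for every strictly convex penalty, over all finite languages (Theorem 3). Unless P = NP, a tractable language must be *nested*: its feasible load vectors are built by splitting the variables into independent groups and by branching into cases that share no value. This property is decidable for finite languages (Proposition 1).
2. Without auxiliary variables, the classification extends to infinite languages with unbounded values written in unary. One polynomial algorithm achieves domain consistency for all such nested languages (Theorem 1), and all others are NP-hard.
3. Under ETH, a penalty on a finite set of values has a dichotomy *if and only if* it is strictly convex (Corollary 1). The dichotomy also fails for `deviation` (Theorem 5). Each counterexample has a single binary relation.
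4. If the language can impose arbitrary bounds on each load, the classification holds for every penalty and for `deviation` (Theorem 3).

The recursion in our algorithm comes from [3], as does the idea of analysing rectangularity, binary projections and pairs of equivalence relations. The main new ingredients are the use of strict convexity to isolate consecutive values, a single hard gadget that can be extracted using only such values, and the intermediate problems.

**Organization** Section 2 gives the definitions. Section 3 presents the filtering algorithm. Section 4 proves hardness and the dichotomy. Section 5 treats `deviation` and the penalties that are not strictly convex.

## 2 Definition

**Preliminaries:** We write $[a..b]$ for an integer interval and $\mathrm{pr}_I R$ for the projection of a relation $R$ on a set $I$ of variables. A *restriction* of $R$ keeps the tuples whose entries lie in prescribed sets, one set for each variable.

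**Definition 1** A *language* $\Gamma$ is a set of finite relations. Each position of a relation is either a *load* position, whose entries are integers, or an *auxiliary* position. The set of all load values occurring in $\Gamma$ is denoted by $D$.

A *network* over $\Gamma$ is a finite conjunction of constraints from $\Gamma$ and of equalities between load variables. Each variable is used at positions of only one kind. Each load variable occurs in a relation of $\Gamma$, or is linked by equalities to one that does.

The *load set* of a network is the projection of its solution set on its load variables. A relation is *definable* if it is a projection of a load set.

Conjunctions and projections of definable relations are definable. Auxiliary variables represent decisions that do not enter the balance, such as the nurse chosen for a patient.

**Definition 2** Let $g$ be an integer-valued *penalty* on $D$. An instance of $\mathrm{Bal}_g(\Gamma)$ consists of a network over $\Gamma$, with load variables $X_1,\dots,X_n$, and two integers $s,\Delta$. The question is whether the network has a solution with
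$$\sum_i X_i=s\qquad\text{and}\qquad\sum_i g(X_i)\le\Delta. \tag{1}$$
The problem $\mathrm{Dev}(\Gamma)$ is the same with the instance-dependent penalty $|nx-s|$. The problem $\mathrm{Pin}(\Gamma)$ asks whether a network has a solution once some load variables are fixed to given values.

Thus `spread` is the case $g(x)=x^2$, and a plain sum constraint is the case $g=0$. Load values are written in unary, and $g$ is computable in polynomial time. These two conventions matter only for infinite languages.

A penalty is *strictly convex* on $D$ if, for all $a<b<c$ in $D$,
$$(c-a)\,g(b)<(c-b)\,g(a)+(b-a)\,g(c). \tag{2}$$
A language *allows bounds* if it contains the unary load relation $D\cap[a..b]$ for all $a\le b$ in $D$.

**Definition 3** The *nested* relations form the smallest class that contains all finite unary relations, including the empty one, and is closed under:

- *products* $R_1\times R_2$ of relations on disjoint sets of variables;
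- *separated unions* $R_1\cup R_2$ of relations on the same variables, where $\mathrm{pr}_X R_1\cap\mathrm{pr}_X R_2=\emptyset$ for every variable $X$.

A language is *nested* if every network with at least one load variable has a nested load set.

**Example 1** Let $X_1,X_2\in[0..3]$ satisfy $\lfloor X_1/2\rfloor=\lfloor X_2/2\rfloor$, and let $X_3\in\{0,3\}$. The load set is the nested relation
$$\bigl(\{0,1\}^2\cup\{2,3\}^2\bigr)\times\{0,3\}.$$

A relation is *pairwise determined* if it contains every tuple that is allowed by all its projections on one or two variables. For a binary relation $R$, put $N(a)=\{b:(a,b)\in R\}$. We call $R$ *rectangular* if any two of the sets $N(a)$ are equal or disjoint.

## 3 Filtering for Nested Side Constraints

**Lemma 1** *Restrictions of nested relations, and their projections on nonempty sets of variables, are nested. Nested relations are pairwise determined. Binary nested relations are rectangular.*

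*Proof* Use induction on Definition 3. Restrictions and projections can be applied to the two parts, and they keep a separated union separated. If a projection drops a whole factor of a product, the result is empty or is a projection of the other factor.

Pairwise determination passes to products. Consider a tuple allowed by the projections of a separated union. Each entry occurs in exactly one part, and the binary projections force all entries into the same part. The induction hypothesis applies to that part.

Finally, a product of two unary relations is rectangular, and separated unions preserve rectangularity. □

In particular, a language is nested exactly when all its definable relations of positive arity are nested.

We associate two graphs with a nonempty relation $R$. The *dependency graph* joins two variables $X,Y$ if $\mathrm{pr}_{X,Y}R\ne\mathrm{pr}_XR\times\mathrm{pr}_YR$. The *value graph* has the vertices $(X,a)$ with $a\in\mathrm{pr}_XR$, and joins two of them if they occur in a common tuple. Both graphs can be read from the unary and binary projections.

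Algorithm 1 computes the table
$$F_R(t)=\min\Bigl\{\sum_i g(x_i):x\in R,\ \sum_i x_i=t\Bigr\},\qquad\text{with }\min\emptyset=\infty.$$

**Algorithm 1:** Table($R$)

```
Data:   unary and binary projections of a nonempty nested relation R
Result: the table F_R
1  if R has one variable then
2      return the table with entry g(t) for t in R, and ∞ elsewhere
3  if the dependency graph is disconnected then
4      R_1, ..., R_k ← projections of R on its components
5      return the (min,+) convolution of Table(R_1), ..., Table(R_k)
6  R_1, ..., R_k ← restrictions of R to the components of the value graph
7  return the entrywise minimum of Table(R_1), ..., Table(R_k)
```

**Theorem 1** *Let $\Gamma$ be a nested language, finite or not. Let the penalty be arbitrary, possibly depending on the instance. Given an oracle for $\mathrm{Pin}(\Gamma)$, one can decide in polynomial time the conjunction of a network, of (1), and of arbitrary domains on the loads. One can also remove every load value that belongs to no solution. If $\Gamma$ has no auxiliary position, no oracle is needed.*

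*Proof* The oracle gives the unary and binary projections of the load set. We may assume that this set is nonempty and has at least one variable.

*Correctness.* At line 4, $R$ is the product of the $R_j$ because it is pairwise determined. At line 6, $R$ is not a product, so it is a separated union of two nonempty relations. Its value graph is therefore disconnected. Every tuple lies within one component. Hence the $R_j$ partition $R$, and their projections are those of $R$ restricted to the components. By Lemma 1, all recursive calls are on nested relations.

*Complexity.* Let $Q$ be the number of variable-value pairs, and let $d\ge1$ bound the absolute values. Each branching partitions the current pairs into at least two nonempty sets, so there are fewer than $2Q$ calls. Each table has $O(nd)$ entries. The tables thus cost $O(Qn^2d^2)$ arithmetic operations.

The instance is feasible exactly when $F_R(s)\le\Delta$. Domains are imposed by setting the entries of forbidden values to $\infty$ at line 2. To test a value for support, reduce the domain of its variable to that value and recompute the tables.

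*Removing the oracle.* Suppose that there is no auxiliary position. We use variable elimination, in the spirit of [11]. The case of one variable is immediate. Every constraint is definable, hence pairwise determined. The network is therefore equivalent to a conjunction of definable binary relations $C_{XY}$, one for each pair of variables.

To eliminate $Z$, consider the relation
$$\exists Z\ \bigwedge_{X\ne Z}C_{XZ}(X,Z).$$
It is definable, hence pairwise determined. Its unary and binary projections are computed by trying each value of $Z$. Intersecting them with the remaining $C_{XY}$ eliminates $Z$ exactly and keeps all relations definable. Eliminating all variables but two gives the projection on these two. □

**Example 2** Take Example 1 with $g(x)=x^2$ and $s=5$. For the sums $0,\dots,6$, the table of the first factor is $(0,1,2,\infty,8,13,18)$. The optimum is $\min(13+0,\,2+9)=11$, whereas `spread` alone gives the bound $9$ on the intervals $[0..3]$. With $\Delta=12$, the filtering fixes the loads to $(1,1,3)$.

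## 4 Hardness for the Other Side Constraints

In Sections 4.1 to 4.3 the language is finite, and constants may depend on $\Gamma$ and $g$. All reductions are polynomial many-one reductions.

### 4.1 What the balance constraint can express

In a *weighted* instance, each load has an integer weight $w_i\ge0$, written in unary, and (1) becomes
$$\sum_i w_iX_i=s,\qquad\sum_i w_i\,g(X_i)\le\Delta.$$
Since $D$ is finite, we may assume that $|s|$ and $|\Delta|$ are $O(1+\sum_i w_i)$.

**Lemma 2** *For every penalty, the weighted problem reduces to $\mathrm{Bal}_g(\Gamma)$. Consequently, finitely many definable relations can be added to $\Gamma$ without changing the complexity.*

*Proof* A positive weight $w$ is simulated by $w$ equal variables. It remains to deal with the variables $Y_1,\dots,Y_q$ of weight zero.

Suppose first that no relation has two tuples that differ at a load position. Then each $Y_j$ has at most one possible value, which can be read from a table. If there is none, reject. Otherwise give $Y_j$ weight one, and add its contribution to $s$ and $\Delta$.

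In the remaining case, choose two such tuples $u,v$ of a relation $S$. After exchanging them if necessary, choose positive integer weights $c$ on the load positions of $S$ with $\delta=c\cdot v-c\cdot u>0$. Let $d=\max_{x\in D}|x|$.

Give each $Y_j$ weight $\delta$, and add $2qd$ copies of $S$ on new variables with weights $c$. Call all these variables *light*. If $\sum_jY_j=y$, assign $v$ to $qd-y$ copies and $u$ to the other $qd+y$ copies. Whatever $y$ is, the weighted sum of the light variables is then
$$t=qd\,(c\cdot u+c\cdot v).$$

Let $L=O(q)$ be an integer bounding $|t|$ and the absolute values of all possible weighted sums and penalties of the light variables. Multiply the original positive weights by $M=2L+1$, and use the targets $Ms+t$ and $M\Delta+L$. An old solution extends to a new one as above. Conversely, an error of one unit in the old sum, or an excess of one unit in the old penalty, cannot be compensated because $M>2L$.

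For the last assertion, replace each added relation by its defining network, with weight zero on the load variables that are projected away. □

Call a language *closed* if, for every definable unary relation $A$, each singleton of $A$ and each pair of consecutive elements of $A$ is definable. A language that allows bounds is closed.

**Lemma 3** *If $g$ is strictly convex on $D$, there is a finite closed language $\Gamma^+\supseteq\Gamma$, with the same load values, such that $\mathrm{Bal}_g(\Gamma^+)$ reduces to $\mathrm{Bal}_g(\Gamma)$.*

*Proof* Since $D$ has finitely many subsets, it suffices to add one set $\{a,b\}$ at a time. Here $a,b$ belong to a definable set $A$, and are either equal or consecutive in $A$. By Lemma 2 we may use weights and the relation $A$. Strict convexity gives an affine function $\ell$ such that $g\ge\ell$ on $A$, with equality exactly on $\{a,b\}$.

Suppose that $q$ variables are constrained to $\{a,b\}$. Constrain them to $A$ instead, and introduce $q$ more variables in $A$, initially of weight zero. Let $G$ be the set of these $2q$ variables. Add $M$ to the weight of each member of $G$, and use the targets
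$$s+Mq(a+b),\qquad\Delta+Mq\bigl(g(a)+g(b)\bigr).$$
Choose $M$ larger than every possible value of $|\sum_iw_iX_i-s|$ and of $|\sum_iw_ig(X_i)-\Delta|$ in the old instance.

An old solution extends by pairing each old member $X$ of $G$ with a new variable of value $a+b-X$.

Conversely, the new sum equation forces both the old equation and $\sum_{X\in G}X=q(a+b)$. Hence
$$\sum_{X\in G}g(X)\ \ge\ \sum_{X\in G}\ell(X)=q\bigl(g(a)+g(b)\bigr).$$
Both ends are integers, so a strict inequality would violate the new penalty bound. Thus all members of $G$ lie in $\{a,b\}$, and the old penalty bound holds. □

### 4.2 One hard gadget

For a ternary relation $R$, the *fibre* over $(x,y)$ is $W(x,y)=\{z:(x,y,z)\in R\}$.

**Definition 4** Let $R\subseteq\{a_0,a_1\}\times\{b_0,b_1\}\times D$ have four nonempty fibres $W_{ij}=W(a_i,b_j)$, where $a_0\ne a_1$ and $b_0\ne b_1$. Let the numbers $m_{ij}$ be either their four minima or their four maxima. We call $R$ a *coupling* if, for one of these two choices,
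$$\{m_{00},m_{11}\}\ne\{m_{01},m_{10}\}\quad\text{as multisets.}$$
It is *skew* if, moreover, $m_{00}+m_{11}\ne m_{01}+m_{10}$.

In a coupling that is not skew, the two numbers of one pair lie strictly between those of the other pair.

**Lemma 4** *Let $\Gamma$ be closed and define a coupling. If the coupling is skew, or if $g$ is strictly convex on $D$, then $\mathrm{Bal}_g(\Gamma)$ is NP-hard.*

*Proof* Put $\varphi(z)=(z,g(z))$ if the $m_{ij}$ are minima, and $\varphi(z)=(-z,g(z))$ if they are maxima. Order pairs lexicographically. Then $\varphi(z)\ge\varphi(m_{ij})$ for all $z\in W_{ij}$. Under either hypothesis, the vector
$$\kappa=\varphi(m_{00})+\varphi(m_{11})-\varphi(m_{01})-\varphi(m_{10})$$
is nonzero. Exchanging $b_0$ and $b_1$ if necessary, assume that $\kappa<0$.

We reduce from the following NP-complete problem [9,12]. Given a bipartite graph with sides $U,V$ and an integer $1\le k\le\min(|U|,|V|)$, are there $k$ vertices on each side with all $k^2$ edges between them?

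Let $h=\max(|U|,|V|)$. Add a dummy vertex to each side. Add parallel edges to the dummies so that every original vertex has degree $h$, and let $E$ be the resulting number of edges. Create a variable $X_u$ or $Y_v$ for each vertex, and fix the dummies to $a_0$ and $b_0$. For each edge $uv$, create a new variable $Z$ with the constraint $R(X_u,Y_v,Z)$.

Call a vertex *selected* if its variable is $a_1$ on the left or $b_1$ on the right. Suppose that $k$ vertices are selected on each side, with $e$ edges between them. The numbers of edges of types $11,10,01,00$ are
$$e,\qquad kh-e,\qquad kh-e,\qquad E-2kh+e.$$
The least possible value of $\sum_Z\varphi(Z)$ is therefore $\Phi+e\kappa$, where the vector $\Phi$ does not depend on the selection.

Give weights $M^2$, $M$ and $1$ to the original $X$ variables, the original $Y$ variables and the $Z$ variables, respectively. Give weight zero to the dummies. Set $s$ and $\Delta$ to the totals obtained when $k$ vertices are selected on each side and $\sum_Z\varphi(Z)=\Phi+k^2\kappa$.

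For a sufficiently large $M$ of polynomial size, the sum equation fixes the sums of the three groups separately. So exactly $k$ vertices are selected on each side, which also fixes the penalties of the $X$ and $Y$ variables. Every solution then satisfies
$$\Phi+e\kappa\ \le\ \sum_Z\varphi(Z)\ \le\ \Phi+k^2\kappa.$$
Since $\kappa<0$ and $e\le k^2$, this forces $e=k^2$. Conversely, a selection with $e=k^2$ gives a solution by setting each $Z$ to the appropriate $m_{ij}$. Lemma 2 completes the reduction. □

### 4.3 Languages without a coupling

A *corner* is a binary relation consisting of three of the four pairs of a product of two two-element sets.

**Lemma 5** *A language that defines a corner defines a skew coupling. If a closed language defines no corner, all its definable binary relations are rectangular.*

*Proof* If $C$ is a corner, consider $C(x,z)\wedge C(y,z)$. Three of its fibres are the same singleton, and the fourth has one more element. Either the minima or the maxima give a skew coupling.

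For the second assertion, suppose that two different sets $N(a)$ and $N(a')$ share an element $b$. The set $A=\{x:b\in N(x)\}$ is definable. Since $N$ is not constant on $A$, we may take $a,a'$ consecutive in $A$. Name them so that $N(a)\not\subseteq N(a')$.

The definable set $N(a)$ has an element inside $N(a')$ and an element outside it. It therefore has two consecutive elements $c,c'$, exactly one of which lies in $N(a')$. Restricting the relation to $\{a,a'\}\times\{c,c'\}$ defines a corner. □

The next lemma is the key step. It says that no load can depend on two independent loads at once.

**Lemma 6** *Let $\Gamma$ be closed and define no coupling. Let $R$ be a definable ternary relation whose projection on the first two variables is a product $A\times B$. Then, on $A\times B$, the fibre $W(x,y)$ depends only on $x$ or only on $y$.*

*Proof* Fixing $x$ or $y$ gives a definable binary relation, which is rectangular by Lemma 5. Two fibres in the same row or column are thus equal or disjoint. In particular, they are equal exactly when their minima are equal. It suffices to prove the claim for the matrix $m(x,y)=\min W(x,y)$, with rows and columns in increasing order.

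The restriction of $R$ to two consecutive rows and two consecutive columns is definable, so it is not a coupling. In every such block, either both rows of $m$ are constant or both columns are constant.

Suppose that two consecutive rows differ in some column. In a block that contains these two entries, both rows must be constant. Moving from block to block, we find that the two entire rows are constant and have different values.

In the same way, if two consecutive columns differ somewhere, they are constant and have different values. This is incompatible with the existence of a constant row. Hence all rows are equal or all columns are equal. □

**Theorem 2** *A finite closed language that defines no coupling is nested.*

*Proof* *Step I: every definable relation is pairwise determined.* Take a counterexample $R$ of least arity $r\ge3$, and a tuple $t\notin R$ allowed by its unary and binary projections. By minimality, for each position there is a tuple of $R$ that differs from $t$ only at that position.

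Fix positions $4,\dots,r$ to their values in $t$. We obtain a definable ternary relation that omits $(t_1,t_2,t_3)$ and contains tuples
$$(t_1',t_2,t_3),\qquad(t_1,t_2',t_3),\qquad(t_1,t_2,t_3').$$
Let $P$ be its projection on the first two variables. Restrict these variables to
$$A=\{x:(x,t_2)\in P\},\qquad B=\{y:(t_1,y)\in P\}.$$
Since $P$ is rectangular, the projection becomes $A\times B$. The value $t_3$ lies in $W(t_1',t_2)$ and in $W(t_1,t_2')$, but not in $W(t_1,t_2)$. This contradicts Lemma 6.

*Step II: if two definable equivalence relations $\alpha,\beta$ on a set $A$ each have at least two classes, so does the equivalence relation that they generate.* Suppose that they generate $A^2$. Consider the definable binary relation $\exists z\,(\alpha(x,z)\wedge\beta(y,z))$.

If $\alpha(x,x')$ holds, then $N(x)=N(x')$. If $\beta(x,x')$ holds, then $N(x)$ and $N(x')$ both contain $x$, so they are equal by rectangularity. Thus all the sets $N(x)$ are equal. As $x\in N(x)$, they all equal $A$.

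Lemma 6 now applies to $\alpha(x,z)\wedge\beta(y,z)$. Its fibre is the intersection of the $\alpha$-class of $x$ with the $\beta$-class of $y$. These intersections are nonempty, and they change when either class changes. This is a contradiction.

*Step III: decomposition.* We show that every definable relation $R$ is nested, by induction on $\sum_X|\mathrm{pr}_XR|$. We may assume that $R$ is nonempty and has at least two variables. If its dependency graph is disconnected, Step I expresses $R$ as a product of smaller definable relations.

Suppose that the graph is connected. For a set $I$ of variables, let $\theta_I$ be the equivalence relation on the tuples of $R$ generated by agreement at some variable of $I$. For $X\in I$, it induces an equivalence relation on $\mathrm{pr}_XR$ with the same number of classes.

This induced relation is definable. Take a sufficiently long chain of copies of $R$ in which successive copies share one variable, running cyclically through $I$. Then project on the first and last copies of $X$. Any sequence of agreements fits into such a chain, because a tuple may be repeated.

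If $X,Y$ are adjacent, $\mathrm{pr}_{X,Y}R$ is rectangular and is not a product. Hence $\theta_{\{X,Y\}}$ has at least two classes. Now suppose that $\theta_I$ has at least two classes and that $Y$ is adjacent to some $X\in I$. Apply Step II to the relations induced on $\mathrm{pr}_XR$ by $\theta_I$ and $\theta_{\{X,Y\}}$. It shows that $\theta_{I\cup\{Y\}}$ has at least two classes.

By connectivity, we can enlarge $I$ until it contains all variables. Different classes then share no value at any variable, so $R$ is their separated union. Each class is definable: fix one argument of an induced equivalence relation, and restrict $R$ to the resulting set. By induction, each class is nested. □

### 4.4 The dichotomy

We use the theorem of Bulatov and Zhuk [2,20]: for every finite set of relations on a finite domain, the constraint satisfaction problem is in P or is NP-complete. It applies to $\mathrm{Pin}(\Gamma)$ when $\Gamma$ is finite. Indeed, we can make the auxiliary values disjoint from $D$, and add the singletons of $D$ to the language.

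**Theorem 3** *Suppose that $g$ is strictly convex on $D$, or that $\Gamma$ allows bounds. For the networks of Definition 1, which may contain equalities between loads, the following hold.*

1. *If $\Gamma$ is not nested, then $\mathrm{Bal}_g(\Gamma)$ is NP-hard.*
2. *If $\Gamma$ is nested and has no auxiliary position, then $\mathrm{Bal}_g(\Gamma)$ is solvable in polynomial time.*
3. *Let $\Gamma$ be finite. If $\Gamma$ is nested and $\mathrm{Pin}(\Gamma)$ is in P, then $\mathrm{Bal}_g(\Gamma)$ is in P. Otherwise it is NP-complete.*

*If $\Gamma$ allows bounds, the same statements hold for $\mathrm{Dev}(\Gamma)$.*

*Proof* All the polynomial cases follow from Theorem 1.

For part 1, a network whose load set is not nested uses finitely many relations, so we may take $\Gamma$ finite. If bounds are allowed, we also keep all bounds between the least and greatest load values of these relations.

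If $g$ is strictly convex, pass to the closed language $\Gamma^+$ of Lemma 3. It is not nested, so it defines a coupling by Theorem 2. Lemma 4 gives hardness.

If $\Gamma$ allows bounds, it is already closed and again defines a coupling. Suppose that this coupling is not skew and that its $m_{ij}$ are minima. The largest $m_{ij}$ is then attained only once. Bounding the third variable strictly below that value empties exactly one fibre. Projecting on the first two variables defines a corner. The case of maxima is symmetric. Thus, by Lemma 5, a skew coupling is always definable, and Lemma 4 applies for every $g$.

For part 3, membership in NP is clear. The problem $\mathrm{Pin}(\Gamma)$ is a weighted problem over a closed extension of $\Gamma$, with all weights and both targets equal to zero. It reduces to $\mathrm{Bal}_g(\Gamma)$ by Lemma 2, together with Lemma 3 in the strictly convex case. If it is not in P, it is NP-complete by the Bulatov–Zhuk theorem.

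Finally, $\mathrm{Bal}_0(\Gamma)$ reduces to $\mathrm{Dev}(\Gamma)$ by taking the deviation bound large. □

Computing the tightest bounds for a conjunction includes detecting that it is infeasible. So for a language that is not nested, exact bound filtering of the side constraints together with `spread` is NP-hard.

### 4.5 Recognizing nested languages

A ternary *polymorphism* of $\Gamma$ consists of a ternary operation on the load values and one on the auxiliary values. Applied position by position to three tuples of any relation of $\Gamma$, they must return a tuple of that relation. A polymorphism also preserves all definable relations.

An operation $p$ on $D$ is a *conservative Pixley operation* if
$$p(x,y,z)\in\{x,y,z\},\qquad p(x,y,y)=p(y,y,x)=p(x,y,x)=x. \tag{3}$$
Related polymorphism conditions are used in [3].

**Proposition 1** *A finite language is nested if and only if it has a polymorphism whose load operation satisfies (3). In particular, nestedness of a finite language is decidable.*

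*Proof* (⇒) We claim that for any tuples $u,v,w$ of a nested relation, the relation has a tuple $t$ such that each $t_i$ is a value permitted by (3) for $p(u_i,v_i,w_i)$. This is clear for unary relations, and it passes to products. In a separated union, use induction if the three tuples lie in the same part. Otherwise take $t=w$ if $w$ is alone in its part, and $t=u$ in the other two cases.

Form the network with one variable for each triple of values of the same kind. For every three tuples of a relation, impose that relation on the corresponding triples. Omit the variables that occur in no constraint, since the operations can be chosen freely there. The solutions are the ternary polymorphisms, and they include the three coordinate projections. Apply the claim to these three solutions in the load set, and extend $t$ to a solution.

(⇐) Add all subsets of $D$ as unary relations. They are preserved by $p$, and the language becomes closed. By Theorem 2, it suffices to show that $p$ preserves no coupling.

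Suppose that it preserves one. If $z\in W_{0j}\cap W_{1j}$ and $z'\in W_{0j}$, then applying $p$ to
$$(a_0,b_j,z'),\quad(a_0,b_j,z),\quad(a_1,b_j,z)$$
gives $z'\in W_{1j}$. By symmetry, fibres in the same row or column are equal or disjoint. The fibres of a coupling depend on both indices. After relabelling, $W_{00}$ is therefore disjoint from both $W_{10}$ and $W_{01}$.

Choose $z_{ij}\in W_{ij}$, and apply $p$ to
$$(a_1,b_0,z_{10}),\quad(a_1,b_1,z_{11}),\quad(a_0,b_1,z_{01}).$$
One of the three last entries lies in $W_{00}$, and it must be $z_{11}$. Now apply $p$ to
$$(a_0,b_0,z_{11}),\quad(a_1,b_0,z_{10}),\quad(a_1,b_1,z_{11}).$$
This gives $z_{11}\in W_{01}$, a contradiction. □

**Example 3** Let $p(x,y,z)$ be $z$ if $x=y$, and $x$ otherwise. This operation preserves all domains and all one-to-one constraints, such as $X=Y+c$ and $X+Y=c$ on finite domains. Any network of these constraints can thus be filtered completely together with `spread`.

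In contrast, $X\le Y$ on two values and $|X-Y|\le1$ on $[0..2]$ are not rectangular. Each makes the problem NP-complete.

**Example 4** On $[0..3]$, take the two relations $\lfloor X/2\rfloor=\lfloor Y/2\rfloor$ and $X\equiv Y\pmod 2$. With a plain sum constraint the problem is polynomial. The high bits and the low bits form independent groups, and what remains is a subset sum problem with small numbers.

With `spread` the problem is NP-complete. To see this, let $Z$ have the high bit of $X$ and the low bit of $Y$. Restricting to $Z\le2$ and projecting on $(X,Y)$ gives a relation that is not rectangular. By Lemma 1, the language is not nested.

**Example 5** The criterion needs the equalities. The relation $[0..2]^2\setminus\{(0,2)\}$ is not rectangular, so it is hard by Theorem 3. If equalities are forbidden, an optimal assignment for `spread` alone satisfies every network over this relation, because it uses at most two consecutive values.

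## 5 Deviation and the Other Penalties

Let $A=\{a,b,c\}$ with $a<b<c$, and let $\tau$ be an integer. Consider the language of load relations
$$\Gamma_{A,\tau}=\Bigl\{A,\quad A+\tau,\quad\bigl(A\times(A+\tau)\bigr)\setminus\{(b,b+\tau)\}\Bigr\}.$$
Its binary relation says that two loads do not both take their middle value.

We use ETH in the following form, which is equivalent to the usual one by [10]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. Under ETH, no problem solvable in time $2^{(\log n)^{O(1)}}$ is NP-hard.

### 5.1 A lower bound

Grouping clauses into about $\sqrt m$ blocks is a standard device for problems with logarithmic witnesses [14,15]. The point here is that a single sum equation can force one choice in every block, using weights of size only $2^{O(\sqrt m)}$.

**Lemma 7** *Under ETH, neither $\mathrm{Bal}_g(\Gamma_{A,\tau})$, for any $g$, nor $\mathrm{Dev}(\Gamma_{A,\tau})$ can be solved in time $n^{o(\log n)}$.*

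*Proof* We take $\Delta$ so large that only the sum equation matters. Given a formula with $m$ clauses, put $k=\lceil\sqrt m\rceil$ and divide the clauses into $k$ blocks of at most $k$ clauses. Each block has at most $8^k$ satisfying assignments of its variables. If some block has none, reject.

Create $K=2k$ groups of loads. For $j\le k$, groups $j$ and $k+j$ each contain one load for every satisfying assignment of block $j$. The first $k$ groups have domain $A$, and the others have domain $A+\tau$. Impose the binary relation between a load of the first half and a load of the second half whenever their assignments disagree on a common Boolean variable.

Call a load *selected* if it takes its middle value. A selection of one load in each group can respect the constraints exactly when the formula is satisfiable. Indeed, groups $j$ and $k+j$ must select the same assignment, and then all the selected assignments must agree.

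It remains to enforce such a selection. Put
$$p=b-a,\qquad H=2pK(p+1)^K,\qquad w_j=H+(p+1)^{j-1}.$$
Give each load in group $j$ the weight $w_j$, using equal copies. Let $y_j\ge0$ be the total amount by which the loads of group $j$ exceed their minimum value, each load being counted once. Choose $s$ so that the sum equation reads
$$\sum_{j=1}^K w_jy_j=p\sum_{j=1}^K w_j. \tag{4}$$

Since $H\le w_j\le2H$, equation (4) gives $\sum_jy_j\le2pK$. Hence $\sum_jy_j(p+1)^{j-1}<H$. Taking the quotient and remainder of (4) on division by $H$, we obtain
$$\sum_jy_j=pK,\qquad\sum_jy_j(p+1)^{j-1}=(p+1)^K-1.$$

The expansion of $(p+1)^K-1$ in base $p+1$ has $K$ digits, all equal to $p$. Each carry reduces the digit sum by $p$. Since the $y_j$ already sum to $pK$, no carry can occur, and $y_j=p$ for all $j$.

The possible excesses of a load are $0$, $p$ and $c-a>p$. Thus (4) holds exactly when each group has one selected load and all its other loads are minimal.

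The instance has $n=2^{O(\sqrt m)}$ variables and is built in time $2^{O(\sqrt m)}$. An $n^{o(\log n)}$ algorithm would decide the formula in time $2^{o(m)}$. □

### 5.2 Upper bounds

Without strict convexity, a solution never needs many middle values. The exchange argument below is similar to the support bound of Eisenbrand and Shmonin [7].

We use the sunflower lemma [8]: among more than $h!\,(r-1)^h$ distinct sets of size $h$, there are $r$ sets whose pairwise intersections all coincide. Their parts outside the common intersection are called *petals*.

**Theorem 4** *Suppose that (2) fails for $a<b<c$, and let $A=\{a,b,c\}$. Then $\mathrm{Bal}_g(\Gamma_{A,0})$ can be solved in time $n^{O(\log^2n)}$. If $b-a=c-b$, it can be solved in time $n^{O(\log n)}$. Under ETH, it is neither in P nor NP-hard.*

*Proof* Merge the loads linked by equalities. This gives variables with positive weights of total $n$. Consider a solution for which the set $F$ of merged variables equal to $b$ is as small as possible. Moving a variable from $b$ to $a$ or $c$ violates no side constraint.

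Put $r=c-a$ and $h=\lceil\log_2(n+1)\rceil$. If $|F|\ge2rh^2$, then
$$\binom{|F|}{h}\ \ge\ (2rh)^h\ >\ n\,h!\,(r-1)^h.$$
The weight of each $h$-element subset of $F$ lies in $[1..n]$. So more than $h!\,(r-1)^h$ of these subsets have the same weight. The sunflower lemma gives $r$ disjoint nonempty petals of equal weight.

Move $c-b$ petals to $a$, and the other $b-a$ petals to $c$. The sum is unchanged. The penalty does not increase, because (2) fails. This contradicts the choice of $F$, so $|F|=O(\log^2n)$.

Suppose now that $b-a=c-b$ and $2^{|F|}>n+1$. Two distinct subsets of $F$ then have the same weight. Remove their intersection, move one of them to $a$ and move the other to $c$. We reach the same contradiction. In this case, therefore, $|F|\le\log_2(n+1)$.

The algorithm enumerates all sets $F$ within the relevant size bound and checks the binary constraints on $F$. The remaining variables are independent and have domain $\{a,c\}$. Dynamic programming on the sum finds their least penalty in polynomial time.

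The last assertion follows from these bounds and Lemma 7. □

In particular, a plain sum constraint on $\{0,1,2\}$, with equalities and constraints $(X,Y)\ne(1,1)$, is solvable in time $n^{O(\log n)}$. Under ETH, this is optimal up to the constant in the exponent.

**Corollary 1** *Assume ETH. Let $g$ be a penalty on a finite set $D\subset\mathbb Z$. The following are equivalent:*

1. *$g$ is strictly convex on $D$;*
2. *for every finite language $\Gamma$ with load values in $D$, the problem $\mathrm{Bal}_g(\Gamma)$ is in P or is NP-complete.*

*Proof* Combine Theorems 3 and 4. □

Theorem 4 does not apply directly to `deviation`. Its penalty depends on the instance, and the mean can be placed at the middle value. We therefore use two triples of values. The mean cannot lie strictly inside both.

**Theorem 5** *Let $\Gamma=\Gamma_{\{0,1,2\},3}$, a language on six values. Then $\mathrm{Dev}(\Gamma)$ can be solved in time $n^{O(\log n)}$. Under ETH, it cannot be solved in time $n^{o(\log n)}$ and it is not NP-hard. With `spread` in place of `deviation`, the same language is NP-complete.*

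*Proof* Merge equal loads. Each merged variable has domain $\{0,1,2\}$ or $\{3,4,5\}$, or else the instance is infeasible. If $s/n\ge2$, the penalty $|nx-s|$ is affine on the first triple. Otherwise it is affine on the second.

Apply the exchange argument of Theorem 4 to the variables of a triple on which the penalty is affine. If there is a solution, there is one in which at most $\log_2(n+1)$ of them take the middle value. Enumerate this set.

Every binary constraint joins variables of different triples. Once the set is chosen, each such constraint is either satisfied or forbids the middle value of one variable of the other triple. Only domains remain, and dynamic programming on the sum solves the instance.

The lower bound is Lemma 7. The binary relation is not rectangular, so the assertion about `spread` follows from Lemma 1 and Theorem 3. □

## 6 Conclusion

For finite languages with equality, we have classified the side constraints that can be solved together with `spread` in polynomial time. Unless P = NP, their load sets must decompose recursively into independent parts. Such a decomposition is a small AND/OR tree [6], or a decomposable circuit in the sense of [5], and it yields complete filtering of the loads. Under ETH, strict convexity is exactly what a fixed penalty needs for a dichotomy, and the $L_1$ criterion has none.

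Two classifications remain open. We have not determined all polynomial languages for `deviation`, or for a plain sum, when bounds are unavailable. We have also not treated networks without equalities, where Example 5 shows that the criterion must change.
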